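\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[On generic well-posedness of projection dynamics]{On generic well-posedness of dynamical systems driven by projections onto polyhedral moving sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

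\begin{abstract}
We study differential equations on a bounded open subset of $\R^d$ driven by the projection onto a state-dependent polyhedron in a Hilbert space. The data are locally Lipschitz and no rank condition is assumed. For almost every Lipschitz or $C^{1,\alpha}$ perturbation ($\alpha<1$) of the right-hand sides of the constraints, in the sense of prevalence, we prove that trajectories are unique throughout the region where Slater's condition holds, and that the flow is locally Lipschitz there away from equilibria. This includes systems in which every small perturbation leaves the projection non-Lipschitz. The uniqueness statement extends to strongly convex programs with finitely many convex constraints and Lipschitz gradients. The restriction $\alpha<1$ is sharp: in $\R^3$ uniqueness fails on a $C^{1,1}$-open set of data.
\end{abstract}
\maketitle

\section{Introduction}

In a Hilbert space, the projection of a point onto a closed convex set is H\"older continuous with exponent $1/2$ as a function of the set \cite{AW}. Much work has gone into finding polyhedral moving sets for which the exponent is $1$.

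Let $\cH$ be a real Hilbert space and let $\cD\subset\R^d$ be open. Consider the problem
\begin{equation}\label{M}\tag{M}
\min_{x\in\cH}\ \tfrac12\|x-v(p)\|^2\quad\text{subject to}\quad
\langle x\mid g_i(p)\rangle\le f_i(p),\quad i=1,\dots,m,
\end{equation}
where $v,g_i:\cD\to\cH$ and $f_i:\cD\to\R$ are locally Lipschitz. Its solution is the projection $P(p)$ of $v(p)$ onto the feasible set $C(p)$. Lipschitz continuity of $P$ is known for constant normals \cite{Yen}, and for smooth data under the Mangasarian--Fromovitz and constant rank conditions \cite{RD}. Building on \cite{MNP}, Bednarczuk and Rutkowski \cite{BR} proved it for Lipschitz data under the relaxed constant rank constraint qualification (RCRCQ) and a stability condition on the representation of $C(p)$. Robinson \cite{Rob} showed that Slater's condition alone is not enough.

A principal use of such results is the well-posedness of systems
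\begin{equation}\label{S}\tag{S}
\dot p=F(p,P(p)),
\end{equation}
with $F$ locally Lipschitz. Systems of this form include the best approximation dynamics of \cite{BDR} and the safety filters of control theory. Mestres, Allibhoy and Cort\'es \cite{MAC} showed that under Slater's condition solutions exist but need not be unique. In \cite{ALP}, Lipschitz continuity is recovered by solving a different optimization problem.

One may hope to remove the difficulty by perturbing the data slightly. We replace $f_i$ by $f_i-\beta_i$ and denote the new projection by $P_\beta$. The following variant of Robinson's example shows that this does not make the projection Lipschitz.

\begin{example}\label{ex:main}
Let $\cD$ be the open unit ball of $\R^3$, $\cH=\R^2$, $v=0$, $F(p,x)=(x_1,x_2,0)$ and
\[
C(p)=\{x\in\R^2\mid x_1\pm p_1x_2\ge 1\pm(4p_2+p_1p_3)\}.
\]
Slater's condition holds everywhere. The perturbed constraints read $x_1\pm p_1x_2\ge a\pm\delta$, where
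\[
a=1+\tfrac12(\beta_++\beta_-),\qquad \delta=4p_2+p_1p_3+\tfrac12(\beta_+-\beta_-).
\]
If $p_1>0$ and $|\delta|\le ap_1^2$, then $P_\beta(p)=(a,\delta/p_1)$. Let $\beta$ be small in the Lipschitz norm. Then $\delta$ increases in $p_2$ at rate at least $3$, and for each small $p_1>0$ it vanishes at a point $(p_1,p_2,0)$ with $p_2$ small. Near this point the Lipschitz constant of $P_\beta$ is at least $3/p_1$. Hence $P_\beta$ is not locally Lipschitz on $\cD$.
\end{example}

Our aim is to show that, for a typical $\beta$, the consequences of Lipschitz continuity for \eqref{S} hold nevertheless. We construct a random, arbitrarily small perturbation $\beta\ge0$ whose law does not depend on the data. Almost surely, on the set where the perturbed constraints satisfy Slater's condition, the following hold (Theorem \ref{thm:main}).
\begin{enumerate}[(i)]
\item Exactly one trajectory passes through \emph{every} point. This remains true for strongly convex programs with finitely many convex constraints, under the Lipschitz assumption (A) of Section \ref{sec:facts}.
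\item For problem \eqref{M}, the pointwise Lipschitz modulus of $P_\beta$ is integrable along every trajectory, locally uniformly away from equilibria. The flow is therefore locally Lipschitz away from equilibria.
\end{enumerate}
For bounded $\cD$ it follows that uniqueness is prevalent and residual among Lipschitz, $C^1$ and $C^{1,\alpha}$ right-hand sides, for every $\alpha<1$. At $\alpha=1$ this breaks down: uniqueness fails for all data that are $C^{1,1}$-close to those of Example \ref{ex:main} (Theorem \ref{thm:sharp}).

Orlicz's theorem on generic uniqueness \cite{Orl} rests on the density of Lipschitz vector fields, which is not available here. Our method is closer to regularisation by noise \cite{Dav,CG}, whose prevalence formulation is due to Galeati and Gubinelli \cite{GG}; see \cite{CHR} for recent related work on random H\"older vector fields. For a $\gamma$-H\"older drift and additive noise of regularity $s$, the uniqueness theorems of \cite{CG,GG,Ger} require $\gamma>1-1/(2s)$. For $\gamma=1/2$ this means $s<1$, which excludes even Lipschitz perturbations. Scaling suggests the wider range $\gamma>1-1/s$, which is associated with uniqueness in law \cite[Remark 2.5]{Ger}. For $\gamma=1/2$ this is $s<2$. We obtain uniqueness of all trajectories in this whole range by using the convexity of the optimal value in the right-hand side.

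Several devices are borrowed. Comparison of a solution with its prediction from an earlier time appears in \cite{DF,Le,Ger}. The passage to all initial points through nets and the Borel--Cantelli lemma follows \cite{Dav,Sha}. Their combination with the oscillation of Lagrange multipliers appears to be new.

The paper is organized as follows. Section \ref{sec:facts} bounds the variation of solutions by the oscillation of multipliers, and Section \ref{sec:poly} sharpens this bound for polyhedra. Section \ref{sec:random} constructs the perturbation and proves the key estimate, Proposition \ref{prop:key}. Section \ref{sec:traj} applies it to trajectories. The main results are in Section \ref{sec:main}, and a lemma on convex functions is proved in the Appendix.

\section{Underlying facts}\label{sec:facts}

Balls $B(w,r)$ are closed. The letter $c$ denotes positive constants, which may change from line to line. They do not depend on points, radii, step sizes or the outcome of the random perturbation.

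We regard \eqref{M}, called the \emph{polyhedral case}, as an instance of
\begin{equation}\label{Par}\tag{Par}
\min_{x\in\cH}\ \varphi_0(p,x)\quad\text{subject to}\quad \varphi_i(p,x)+w_i\le0,\quad i=1,\dots,m,
\end{equation}
where $w\in\R^m$. The data $\varphi_0,\dots,\varphi_m,F$ are called \emph{uniform} on a subset $Z$ of a normed space if:
\begin{itemize}
\item each $\varphi_i(z,\cdot)$ is convex and Fr\'echet differentiable;
\item $\varphi_0(z,\cdot)$ is strongly convex with a modulus $\kappa>0$ independent of $z\in Z$;
\item $\varphi_i$, $\nabla_x\varphi_i$ and $F$ are bounded and Lipschitz on $Z\times B$ for each bounded $B\subset\cH$.
\end{itemize}
For $F:\cD\times\cH\to\R^d$, our standing assumption is the following.
\begin{enumerate}
\item[(A)] The data are uniform on a neighbourhood of each point of $\cD$.
\end{enumerate}
They are then uniform on compact subsets of $\cD$. In the polyhedral case (A) restricts only $F$.

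Slater's condition holds at $(p,w)$ if some $\hat x$ satisfies all the constraints strictly. Then \eqref{Par} has a unique solution $P(p,w)$ and a Lagrange multiplier $\lambda\ge0$, and
\begin{equation}\label{eq:slater}
\sum_{i\ge1}\lambda_i\,|\varphi_i(p,\hat x)+w_i|\le\varphi_0(p,\hat x)-\min\varphi_0(p,\cdot).
\end{equation}
Thus Slater's condition is open in $(p,w)$, and the multipliers are locally bounded. For a Lipschitz map $\beta:\cD\to\R^m$, let $\cD_\beta$ be the open set of those $p$ for which Slater's condition holds at $(p,\beta(p))$. We put $P_\beta(p)=P(p,\beta(p))$ and study
\begin{equation}\label{Sb}\tag{S$_\beta$}
\dot p=F_\beta(p):=F(p,P_\beta(p)),\qquad p\in\cD_\beta.
\end{equation}

\begin{definition}
A family $(V_z)_{z\in Z}$ of convex functions on $\R^m$ is \emph{admissible} if there is $K$ such that every $V_z$ is $K$-Lipschitz and
\[
\partial V_{z'}(w)\subset\partial V_z\big(B(w,K\|z-z'\|)\big)\qquad\text{for all }z,z'\in Z,\ w\in\R^m.
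\]
Its \emph{oscillation} is $\omega(z,w,r):=\diam\partial V_z(B(w,r))$.
\end{definition}

The oscillation is bounded by $2K$. It is upper semicontinuous, because subdifferentials have closed graphs.

\begin{lemma}\label{lem:adm}
Let $\Lambda\subset\R^m$ be nonempty, compact and convex. For $z\in Z$ let $\Phi_z$ be a concave function on $\Lambda$ with supergradients $\Gamma_z(\lambda)$ that are continuous in $\lambda$ and Lipschitz in $z$, uniformly in $\lambda$. Then the functions
\[
V_z(w)=\max_{\lambda\in\Lambda}\{\Phi_z(\lambda)+\lambda\cdot w\}
\]
form an admissible family, and
\begin{equation}\label{eq:subdiff}
\partial V_z(w)=\{\lambda\in\Lambda\mid \Gamma_z(\lambda)+w\in N(\lambda;\Lambda)\},
\end{equation}
where $N(\lambda;\Lambda)$ is the normal cone.
\end{lemma}

\begin{proof}
By conjugacy, $\partial V_z(w)$ is the set of maximizers. Since $\Gamma_z$ is continuous, it gives the directional derivatives of $\Phi_z$, and \eqref{eq:subdiff} follows. By \eqref{eq:subdiff}, every $\lambda\in\partial V_{z'}(w)$ belongs to $\partial V_z(w+\Gamma_{z'}(\lambda)-\Gamma_z(\lambda))$.
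\end{proof}

Let the data be uniform on $Z$, and fix $\Lambda=[0,M]^m$ with $M>0$. Let $x(z,\lambda)$ be the minimizer, and $\Phi_z(\lambda)$ the minimum, of
\[
L(z,\cdot,\lambda)=\varphi_0(z,\cdot)+\sum_{i\ge1}\lambda_i\varphi_i(z,\cdot).
\]
We have $\kappa\|x-x(z,\lambda)\|\le\|\nabla_xL(z,x,\lambda)\|$ for all $x$. Taking $x=0$ and $x=x(z',\lambda')$, we see that $x(\cdot,\cdot)$ is bounded and Lipschitz on $Z\times\Lambda$. Hence Lemma \ref{lem:adm} applies with $\Gamma_z(\lambda)=(\varphi_i(z,x(z,\lambda)))_{i=1}^m$. Let $V_z$ and $\omega$ be the resulting family and its oscillation.

\begin{proposition}\label{prop:X}
The point $X(z,w):=x(z,\lambda)$ does not depend on the choice of $\lambda\in\partial V_z(w)$. It solves \eqref{Par} at $(z,w)$ whenever that problem has a Lagrange multiplier in $\Lambda$. Moreover:
\begin{enumerate}[(a)]
\item if $\|z-z'\|+|w-w'|\le r$, then
\[
\|X(z',w')-X(z,w)\|\le c\big(r+\sqrt{r\,\omega(z,w,cr)}\big);
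\]
\item for each $(z,w)$ there is $c_{z,w}$ such that, for all $(z',w')$ close to $(z,w)$,
\[
\|X(z',w')-X(z,w)\|\le c_{z,w}(\|z-z'\|+|w-w'|).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\lambda\in\partial V_z(w)$ and $\lambda'\in\partial V_z(w')$. Add the quadratic growth inequalities for $L(z,\cdot,\lambda)$ and $L(z,\cdot,\lambda')$, and then use \eqref{eq:subdiff} and the monotonicity of the normal cone. This gives
\begin{equation}\label{eq:mono}
\kappa\|x(z,\lambda)-x(z,\lambda')\|^2\le(\lambda-\lambda')\cdot(\Gamma_z(\lambda')-\Gamma_z(\lambda))\le(\lambda-\lambda')\cdot(w-w').
\end{equation}
So $X$ is well defined. A Lagrange multiplier in $\Lambda$ satisfies the inclusion in \eqref{eq:subdiff}, which proves the second assertion.

By admissibility, for all $z,z',w'$ there is $w''$ with
\begin{equation}\label{eq:reduce}
|w''-w'|+\|X(z',w')-X(z,w'')\|\le c\|z-z'\|.
\end{equation}
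Together with \eqref{eq:mono} this proves (a). It also reduces (b) to the case $z'=z$.

Put $\bar x=X(z,w)$. Let $E$ be the face of $\Lambda$ on which $\sum_i\lambda_i(\varphi_i(z,\bar x)+w_i)$ is maximal. Then
\[
\partial V_z(w)=\{\lambda\in E\mid\nabla_xL(z,\bar x,\lambda)=0\},
\]
which is the solution set of a finite linear system. Let $w'$ be close to $w$, $x'=X(z,w')$ and $\lambda'\in\partial V_z(w')$. By (a), the nonzero numbers among $\varphi_i(z,\bar x)+w_i$ keep their signs when $(\bar x,w)$ is replaced by $(x',w')$. Hence $\lambda'\in E$. Also $\|\nabla_xL(z,\bar x,\lambda')\|\le c\|x'-\bar x\|$.

By Hoffman's lemma \cite{Hof}, the distance to the solution set of a consistent finite linear system is at most a constant times the residual. So there is $\lambda\in\partial V_z(w)$ with $|\lambda-\lambda'|\le c_{z,w}\|x'-\bar x\|$. Now \eqref{eq:mono} gives (b).
\end{proof}

Assertion (b) is a form of Robinson's upper Lipschitz theorem \cite{Rob}. Its constant need not be locally bounded.

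\section{Polyhedral sets and Lagrange multipliers}\label{sec:poly}

In this section the data are polyhedral and uniform on $Z$. Then $\Gamma_z(\lambda)=\Gamma_z(0)-G(z)\lambda$, where $G(z)$ is the Gram matrix of the normals $g_i(z)$. We introduce a function that measures the distance to the configurations where the projection can be singular.

For a face $E$ of $\Lambda$ of positive dimension, let $J=J(E)$ be the set of coordinates that are not constant on $E$. Let $\sigma_E(z)$ be the least eigenvalue of the principal submatrix $G_{JJ}(z)$. For $y\in\R^m$, let $y_J$ be obtained by setting the coordinates outside $J$ to zero. Define
\[
\chi_E(z,w)=\sigma_E(z)+\min_{\lambda\in E}|(\Gamma_z(\lambda)+w)_J|,\qquad \chi=\min_E\chi_E.
\]
The function $\chi$ is nonnegative and Lipschitz on $Z\times\R^m$.

\begin{proposition}\label{prop:chi}
\begin{enumerate}[(a)]
\item If $\chi(z,w)>0$, then for all $z',w'$,
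\[
\|X(z',w')-X(z,w)\|\le c\big(1+\chi(z,w)^{-1/2}\big)(\|z-z'\|+|w-w'|).
\]
\item There are finitely many admissible families, with oscillations $\omega_E$, such that $\chi(z,w)\le\rho$ implies $\sum_E\omega_E(z,w,\rho)\ge1$.
\item For each $z$, the set $\{w\mid\chi(z,w)=0\}$ lies in a finite union of hyperplanes.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:reduce} we may take $z'=z$. Put $\rho=\chi(z,w)$. If $|w-w'|\ge\rho/2$, then \eqref{eq:mono} gives
\[
\|X(z,w')-X(z,w)\|\le c|w-w'|^{1/2}\le c\rho^{-1/2}|w-w'|.
\]

Suppose that $|w-w'|<\rho/2$. For each face $E$ of $\Lambda$, let $S_E$ be the set of $y\in[w,w']$ for which $\partial V_z(y)$ meets the relative interior of $E$. The map $\Gamma_z$ is affine, and the normal cone is constant on that relative interior. Hence the sets $S_E$ are intervals, and they cover $[w,w']$.

If $E$ is a vertex, then $X(z,\cdot)$ is constant on $S_E$. Otherwise, let $y,y'\in S_E$, with corresponding points $\lambda,\lambda'$ in the relative interior of $E$. Since $(\Gamma_z(\lambda)+y)_J=0$, we have $\rho\le\sigma_E(z)+|w-y|$, so $\sigma_E(z)\ge\rho/2$. Moreover, $(G(z)(\lambda-\lambda'))_J=(y-y')_J$, and $\lambda-\lambda'$ is supported in $J$. By \eqref{eq:mono},
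\[
\|X(z,y)-X(z,y')\|^2\le2\rho^{-1}|y-y'|^2.
\]
As $X(z,\cdot)$ is continuous, the same estimate holds on all of $[w,w']$.

(b) Let $\tilde E=E+\{\eta_J\mid|\eta|\le1\}$. Apply Lemma \ref{lem:adm} on $\tilde E$ to the concave function $\Gamma_z(0)\cdot\lambda-\frac12\lambda\cdot G(z)\lambda$, and call the resulting family $V^E_z$. Vectors vanishing on $J$ are normal to $\tilde E$ at each of its points. Hence
\[
\lambda\in\partial V^E_z\big(w-(\Gamma_z(\lambda)+w)_J\big)\qquad\text{for every }\lambda\in\tilde E.
\]
Suppose that $\chi_E(z,w)\le\rho$. Let $\lambda\in E$ attain the minimum in the definition of $\chi_E$. Let $\eta$ be a unit eigenvector of $G_{JJ}(z)$ for $\sigma_E(z)$, extended by zeros. Then both $\lambda$ and $\lambda+\eta$ belong to $\partial V^E_z(B(w,\rho))$, so $\omega_E(z,w,\rho)\ge1$.

(c) If $\chi_E(z,w)=0$, then $G(z)\eta=0$, and therefore $\eta\cdot(\Gamma_z(0)+w)=0$. Here $\eta$ can be chosen depending only on $z$ and $E$.
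\end{proof}

\section{Random right-hand sides}\label{sec:random}

Fix $s\in(1,2)$ and $\varepsilon>0$. Let $\psi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Let $\xi_{jk}$ be independent random vectors in $\R^m$ with a common smooth density supported in $[0,1]^m$. Put
\begin{equation}\label{eq:W}
W(t)=\varepsilon\sum_{j\ge0}2^{-js}\sum_{k\in\mathbb Z}\xi_{jk}\,\psi(2^jt-k).
\end{equation}
At each point, at most two terms of each level $j$ are nonzero. Hence, for every outcome, $W\ge0$ and the $C^{1,s-1}$ norm of $W$ is at most $\varepsilon$ times a constant depending only on $m$, $s$ and $\psi$. The processes $W(t)$ and $W(-t)$ have the same law.

Let $\cF_\sigma$ be generated by those $\xi_{jk}$ for which $2^{-j}(k-1)\le\sigma$. Let $W^\sigma$ be the sum of the corresponding terms of \eqref{eq:W}. Thus $W^\sigma=W$ on $(-\infty,\sigma]$.

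\begin{lemma}\label{lem:noise}
Let $0<\tau=t-\sigma\le1$ and $R=\tau^s$. The vector $W(t)-W^\sigma(t)$ is independent of $\cF_\sigma$, and its norm is at most $cR$. It has a smooth density $\nu$ such that $|\nabla\nu|\le cR^{-m-1}$, and $\nu\ge c^{-1}R^{-m}$ on some ball of radius $c^{-1}R$.
\end{lemma}

\begin{proof}
Independence is clear. Each function $\psi(2^j\cdot-k)$ occurring in $W-W^\sigma$ vanishes on $(-\infty,\sigma]$, so its value at $t$ is at most $c\min\{1,4^j\tau^2\}$. Since $s<2$,
\[
\sum_{j\ge0}2^{-js}\min\{1,4^j\tau^2\}\le c\tau^s.
\]
Choose $j,k$ with $\tau/4<2^{-j}\le\tau/2$ and $|2^jt-k|\le1/2$. Then $2^{-j}(k-1)>\sigma$. So $\varepsilon2^{-js}\xi_{jk}$ is an independent summand of $W(t)-W^\sigma(t)$, which gives smoothness and the gradient bound. The support bound gives $\max\nu\ge c^{-1}R^{-m}$. The last assertion follows from this and the gradient bound.
\end{proof}

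In the rest of this section and in the next, $\cG$ is a Banach space and $Z=\R\times\cG$. We consider the equation
\begin{equation}\label{eq:ode}
\dot y(t)=b(t,y(t),W(t)),
\end{equation}
under the following assumption.
\begin{enumerate}
\item[(H)] The map $b:Z\times\R^m\to\cG$ is bounded, and there is an admissible family with oscillation $\omega$ such that
\[
\|b(z',w')-b(z,w)\|\le c\big(r+\sqrt{r\,\omega(z,w,cr)}\big)
\]
whenever $\|z-z'\|+|w-w'|\le r$.
\end{enumerate}
In particular, $b$ is H\"older continuous with exponent $1/2$.

Given $h=2^{-n}$ and a deterministic pair $(t_0,y_0)\in h\mathbb Z\times\cG$, define the Euler sequence on the grid $h\mathbb Z\cap[t_0,t_0+1]$ by
\[
Y_{t_0}=y_0,\qquad Y_{t+h}=Y_t+h\,b(\zeta_t),\qquad \zeta_t:=(t,Y_t,W(t)).
\]
Both $\zeta_t$ and $Y_{t+h}$ are $\cF_t$-measurable. The next proposition is the key estimate of the paper.

\begin{proposition}\label{prop:key}
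Assume (H), and let $(\tilde V_z)$ be any admissible family, with oscillation $\tilde\omega$. For all grid points $\sigma<t$ and all $r>0$,
\[
\E[\tilde\omega(\zeta_t,r)\mid\cF_\sigma]\le c\,r\,(t-\sigma)^{-s}.
\]
The constant does not depend on $h$, $t_0$ or $y_0$.
\end{proposition}

\begin{proof}
We fix the coefficients generating $\cF_\sigma$, and write $\E$ for the expectation over the others. Choose grid points $\sigma=\sigma_0<\dots<\sigma_N=t-h$ such that $\tau_j=t-\sigma_j$ satisfies $\tau_j/3\le\tau_{j+1}\le\tau_j/2$. Put $R_j=\tau_j^s$.

\emph{Step 1: predictions.} Let $Y^j$ be the Euler sequence driven by $W^{\sigma_j}$. It is $\cF_{\sigma_j}$-measurable and agrees with $Y$ up to time $\sigma_j+h$. In particular, $Y^N_t=Y_t$.

Let $e$ be the maximum of $\|Y^j-Y\|$ up to time $t$. H\"older continuity of $b$ and Lemma \ref{lem:noise} give $e\le c\tau_j(e+R_j)^{1/2}$. Hence
\[
e\le c(\tau_j^2+\tau_j^{1+s/2})\le c\tau_j^{1+s/2}.
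\]
Put $z_j=(t,Y^j_t)$ and $w_j=W^{\sigma_j}(t)$. Admissibility gives, for almost every $w$,
\begin{equation}\label{eq:grad}
|\nabla\tilde V_{z_{j+1}}(w)-\nabla\tilde V_{z_j}(w)|\le\tilde\omega(z_j,w,r_j),\qquad r_j:=c\tau_j^{1+s/2}.
\end{equation}
Note that $r_j/R_j=c\tau_j^{1-s/2}$. Since $s<2$, the sum $\sum_jr_j/R_j$ is bounded by a constant.

\emph{Step 2: averaged Laplacians.} Let $\mu_j=\Delta\tilde V_{z_j}$. By convexity, this is a nonnegative measure on $\R^m$. Let $\nu_j$ be the density of $W(t)-w_j$, and define
\[
u_j(a)=\E\int\nu_j(w-w_j-a)\,d\mu_j(w),\qquad u_j^*=\sup_{a\in\R^m}u_j(a).
\]
Integration by parts and Lemma \ref{lem:noise} give $u_0^*\le c/R_0$.

A ball of radius $cR_j$ is covered by a bounded number of translates of the ball on which $\nu_j\ge c^{-1}R_j^{-m}$. Hence, for every deterministic $a$,
\begin{equation}\label{eq:cover}
\E\,\mu_j\big(B(w_j+a,cR_j)\big)\le c'R_j^m\,u_j^*,
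\end{equation}
where $c'$ depends on $c$.

The density $\nu_j$ is the convolution of $\nu_{j+1}$ with the law of $w_{j+1}-w_j$. This increment is independent of $\cF_{\sigma_j}$, while $\mu_j$ and $w_j$ are $\cF_{\sigma_j}$-measurable. Therefore
\[
u_{j+1}(a)-u_j(a)=\E\int\nu_{j+1}(w-w_{j+1}-a)\,d(\mu_{j+1}-\mu_j)(w).
\]
The test function is supported in $B(w_j+a,cR_j)$. We integrate by parts and apply, in turn, \eqref{eq:grad}, Lemma \ref{lem:convex} of the Appendix with Fubini's theorem, and \eqref{eq:cover}:
\begin{align*}
u_{j+1}(a)-u_j(a)&\le cR_j^{-m-1}\,\E\int_{B(w_j+a,cR_j)}\tilde\omega(z_j,w,r_j)\,dw\\
&\le cR_j^{-m-1}r_j\,\E\,\mu_j\big(B(w_j+a,cR_j+4r_j)\big)
\le c\,\frac{r_j}{R_j}\,u_j^*.
\end{align*}
Thus $u_{j+1}^*\le(1+cr_j/R_j)u_j^*$. The product of these factors is bounded, so $u_N^*\le c/R_0$.

\emph{Step 3: the last step.} We have $\zeta_t=(z_N,W(t))$, and $W(t)-w_N$ is independent of $\cF_{\sigma_N}$. By Lemma \ref{lem:convex},
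\begin{align*}
\E\,\tilde\omega(\zeta_t,r)&\le cr^{1-m}\,\E\int\nu_N(w-w_N)\,\mu_N(B(w,4r))\,dw\\
&=cr^{1-m}\int_{|a|\le4r}u_N(a)\,da\le cr/R_0.\qedhere
\end{align*}
\end{proof}

\section{Stability of trajectories}\label{sec:traj}

We now compare every solution of \eqref{eq:ode} with an Euler sequence. Solutions are not assumed to depend measurably on $W$.

\begin{proposition}\label{prop:track}
Assume (H), and let $A>0$. For all sufficiently small $h=2^{-n}$ and every starting pair $(t_0,y_0)$, the following holds outside an event of probability at most $h^A$.

Let $y$ be a solution of \eqref{eq:ode}, or an Euler polygon with step $h/2$, on an interval $[t_0,t_1]\subset[t_0,t_0+1]$. If $\|y(t_0)-y_0\|\le h$, then $\|y(t)-Y_t\|\le h^{1/2}$ at all grid points of $[t_0,t_1]$.
\end{proposition}

\begin{proof}
Put $e_t=\|y(t)-Y_t\|$, and suppose that $e_t\le r$ with $r\ge h$. For $t'\in[t,t+h]$, the point $(t',y(t'),W(t'))$ is within $cr$ of $\zeta_t$. By (H),
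\begin{equation}\label{eq:step}
e_{t+h}\le e_t+hrL_t(r),\qquad L_t(r):=c\big(1+\sqrt{\omega(\zeta_t,cr)/r}\big).
\end{equation}
We always have $hL_t(r)\le c\sqrt h$. By Proposition \ref{prop:key} and Jensen's inequality,
\begin{equation}\label{eq:EL}
\E[L_t(r)\mid\cF_\sigma]\le c(t-\sigma)^{-s/2}\qquad\text{for }t>\sigma.
\end{equation}

Define stopping times by $\theta_0=t_0$ and by letting $\theta_{i+1}$ be the first grid point $\theta>\theta_i$ such that
\[
h\sum_{\theta_i\le t<\theta}L_t(2^{i+1}h)\ge\tfrac14.
\]
If there is no such point, put $\theta_{i+1}=\infty$. These times depend on $Y$ and $W$, but not on $y$.

For small $h$, the sum above is at most $1/2$ for all $\theta\le\theta_{i+1}$. Induction with \eqref{eq:step} then shows that $e_t\le2^{i+1}h$ for $\theta_i\le t\le\theta_{i+1}$. Put $N=\lfloor n/2\rfloor$. The assertion holds whenever $\theta_N=\infty$.

By \eqref{eq:EL} and Markov's inequality, on $\{\theta_i<\infty\}$ we have
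\[
\mathbb P(\theta_{i+1}-\theta_i\le\delta\mid\cF_{\theta_i})\le c\big(\sqrt h+\delta^{1-s/2}\big).
\]
Let $\eta=2^{-4A-1}$, and fix $\delta>0$ so that the right-hand side is at most $\eta$ for all small $h$. If $\theta_N<\infty$, then at most $1/\delta$ of the first $N$ increments exceed $\delta$. Summing over the possible sets of short increments gives
\[
\mathbb P(\theta_N<\infty)\le2^N\eta^{N-1/\delta}=\eta^{-1/\delta}2^{-4AN}\le h^A
\]
for large $n$.
\end{proof}

\begin{proposition}\label{prop:all}
Assume (H), with $\cG=\R^k$. Almost surely, the following hold.
\begin{enumerate}[(a)]
\item Two solutions of \eqref{eq:ode} that agree at some time agree at all later times.
\item Suppose in addition that $\chi\ge0$ is a given Lipschitz function on $Z\times\R^m$ with property (b) of Proposition \ref{prop:chi}. For every $q\in[1,2/s)$ and every bounded $B\subset Z$,
\[
\sup\int_{t_*}^{t_1}\chi(t,y(t),W(t))^{-q/2}\,dt<\infty.
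\]
The supremum is over all solutions on intervals $[t_*,t_1]$ of length at most $1$ with $(t_*,y(t_*))\in B$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to consider one bounded set $B$ and one $q$. Since $b$ is bounded, for each $h=2^{-n}$ we can choose $O(h^{-k-1})$ deterministic starting pairs with the following property. If a solution starts at $(t_*,y(t_*))\in B$ and is defined at the first multiple $t_0\ge t_*$ of $h$, then $|y(t_0)-y_0|\le h/2$ for one of the chosen pairs $(t_0,y_0)$.

Apply Proposition \ref{prop:track} with $A=k+2$. By the Borel--Cantelli lemma, almost surely its conclusion holds for all the chosen pairs and all large $n$.

(a) Let $y(t_*)=y'(t_*)$. H\"older continuity of $b$ gives $|y(t_0)-y'(t_0)|\le ch^{3/2}\le h/2$. So both solutions are within $h^{1/2}$ of the same Euler sequence at its grid points. Letting $n\to\infty$ shows that they agree up to time $t_*+1$. This argument can be repeated.

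(b) Put $\rho=c_1h^{1/2}$, with $c_1$ chosen below. Let $I_t$ be the indicator of $\{\chi(\zeta_t)\le\rho\}$, and let $S=h\sum_tI_t$. Proposition \ref{prop:key}, applied to the families $V^E$, gives
\[
\E[I_t\mid\cF_\sigma]\le\min\{1,c\rho(t-\sigma)^{-s}\}\qquad\text{for }t>\sigma.
\]
Since $s>1$, it follows that
\[
\E\Big[h\sum_{t\ge\sigma}I_t\Bigm|\cF_\sigma\Big]\le h+\int_0^\infty\min\{1,c\rho\tau^{-s}\}\,d\tau\le c\rho^{1/s}.
\]
Expand $S^N$, order the $N$ times, and condition successively. This yields $\E S^N\le N!\,(c\rho^{1/s})^N$.

Choose $\gamma$ with $q/2<\gamma<1/s$. Markov's inequality with a large fixed $N$ gives $\mathbb P(S>\rho^\gamma)\le h^{k+2}$ for small $h$. Thus, almost surely, $S\le\rho^\gamma$ for all the chosen pairs and all large $n$.

Let $y$ be a solution and let $Y$ be an Euler sequence associated with it as above. Suppose that $\chi(t',y(t'),W(t'))\le h^{1/2}$ for some $t'\ge t_0$, and let $t$ be the last grid point not exceeding $t'$. Since $\chi$ is Lipschitz, $\chi(\zeta_t)\le c_1h^{1/2}$ for a suitable constant $c_1$. So $I_t=1$, and the set of such times $t'$ has measure at most $\rho^\gamma$. The initial interval $[t_*,t_0]$ has length at most $h$.

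As this holds for all large $n$, there is a random constant $C$, independent of $y$, such that
\[
\operatorname{meas}\{t\mid\chi(t,y(t),W(t))\le r\}\le Cr^\gamma\qquad\text{for all }r>0.
\]
Since $\gamma>q/2$, the assertion follows.
\end{proof}

\begin{remark}\label{rem:fubini}
The exceptional events above are defined through Euler sequences alone. Suppose that the data depend measurably on further independent random variables, with uniform constants. Then these events are jointly measurable, and the conclusions hold almost surely by Fubini's theorem.
\end{remark}

\section{Main results}\label{sec:main}

Let $W_1,\dots,W_d$ be independent copies of \eqref{eq:W}, and put
\begin{equation}\label{eq:beta}
\beta(p)=W_1(p_1)+\dots+W_d(p_d).
\end{equation}
Since $\beta\ge0$, the point $P_\beta(p)$ satisfies the original constraints. If $\varepsilon$ is small, then $\cD_\beta$ contains any prescribed compact set on which the original constraints satisfy Slater's condition.

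For a compact set $\cK\subset\cD_\beta$ and $p\in\cK$, define the pointwise Lipschitz modulus
\[
\ell_\cK(p)=\sup_{p'\in\cK\setminus\{p\}}\frac{\|P_\beta(p')-P_\beta(p)\|}{|p'-p|},
\]
with $\sup\emptyset=0$. This function is lower semicontinuous.

\begin{theorem}\label{thm:main}
Let $\cD\subset\R^d$ be open, and assume (A). Let $s\in(1,2)$ and $\varepsilon>0$, and let $\beta$ be given by \eqref{eq:beta}. Almost surely, the following hold.
\begin{enumerate}[(i)]
\item Through every point of $\cD_\beta$ there passes exactly one maximal solution of \eqref{Sb}.
\item In the polyhedral case, let $\cK\subset\cD_\beta$ be compact and contain no zero of $F_\beta$. Let $T>0$ and $1\le q<2/s$. There is $C<\infty$ such that all solutions $p,p':[0,T']\to\cK$ with $T'\le T$ satisfy
\begin{gather}
\int_0^{T'}\ell_\cK(p(t))^q\,dt\le C,\label{eq:int}\\
|p(T')-p'(T')|\le C\,|p(0)-p'(0)|.\label{eq:lip}
\end{gather}
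In particular, the flow is locally Lipschitz on $\cD_\beta\setminus F_\beta^{-1}(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: charts.} A \emph{chart} consists of a closed box $Q\subset\cD$ with rational vertices and sides at most $1$, an integer $M\ge1$, an index $l$, and a sign. There are countably many charts.

Given a chart, identify $p\in\R^d$ with $z=(t,y)$, where $t=\pm p_l$ and $y$ lists the other coordinates. Fix the processes $W_k$ with $k\ne l$, and add $\sum_{k\ne l}W_k(p_k)$ to the constraint functions. Then compose all the data with the projection $\pi$ onto $Q$. The resulting data are uniform on $\R^d$, with constants independent of the fixed processes. They are polyhedral if the original data are.

Let $X$ be the map of Proposition \ref{prop:X} for $\Lambda=[0,M]^m$, and put
\[
b(z,w)=\frac{(F_k)_{k\ne l}}{\max\{\pm F_l,\,1/M\}},
\]
where $F$ is evaluated at $(\pi p,X(z,w))$. This map satisfies (H) by Proposition \ref{prop:X}(a). The process $W(t):=W_l(\pm t)$ has the law of \eqref{eq:W}.

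By Remark \ref{rem:fubini}, almost surely Proposition \ref{prop:all} holds in every chart, both for $F$ and for $-F$. In the polyhedral case we use the function $\chi$ of Section \ref{sec:poly} in part (b). Fix such an outcome.

\emph{Step 2: existence and uniqueness.} Let $\bar p\in\cD_\beta$. By \eqref{eq:slater} and Proposition \ref{prop:X}, there is a chart with $\bar p\in\operatorname{int}Q$ and $Q\subset\cD_\beta$ such that
\[
P_\beta(p)=X(z,W(t))\qquad\text{on }Q.
\]
Hence $F_\beta$ is continuous, and solutions exist by Peano's theorem.

Suppose that $F_\beta(\bar p)=0$. By Proposition \ref{prop:X}(b), $|F_\beta(p)|\le c_{\bar p}|p-\bar p|$ near $\bar p$. Gronwall's inequality shows that the only solution through $\bar p$ is constant.

Suppose that $F_\beta(\bar p)\ne0$. We can choose the chart so that also $\pm(F_\beta)_l>1/M$ on $Q$. A solution in $Q$, reparametrized by $t=\pm p_l$, then solves \eqref{eq:ode}. By Proposition \ref{prop:all}(a), two solutions starting at $\bar p$ follow the same curve. Along this curve, $t$ obeys a scalar autonomous equation with a continuous positive right-hand side. So the two solutions coincide. The same argument for $-F$ gives backward uniqueness. This proves (i).

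\emph{Step 3: the Lipschitz modulus.} Cover $\cK$ by the interiors of finitely many boxes of the kind just chosen. Take $\delta>0$ such that every ball $B(p,2\delta)$ with $p\in\cK$ lies in one of them. If $p\in\cK$ and $B(p,\delta)\subset Q$, then Proposition \ref{prop:chi}(a) and the boundedness of $P_\beta$ on $\cK$ give
\[
\ell_\cK(p)\le C\big(1+\chi(z,W(t))^{-1/2}\big).
\]
The field $F_\beta$ is bounded on $\cK$. So $[0,T']$ can be divided into a bounded number of intervals, on each of which the solution moves by at most $\delta$. On each such interval one chart applies, and its coordinate $t$ increases at rate at least $1/M$. Proposition \ref{prop:all}(b) now gives \eqref{eq:int}.

Finally,
\[
|\dot p-\dot p'|\le C\big(1+\ell_\cK(p)\big)|p-p'|.
\]
Gronwall's inequality gives \eqref{eq:lip}, and also its analogue backward in time. By (i), the flow is continuous, and nonconstant solutions never meet equilibria. Hence the solutions near a given nonconstant one stay, on a compact time interval, in a common set $\cK$ as in (ii).
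\end{proof}

\begin{remark}
Estimate \eqref{eq:int} can replace a Lipschitz constant in other Gronwall arguments. For example, let $\tilde p$ be an Euler polygon of \eqref{Sb} with step $h$, and suppose that $\tilde p$ and the solution $p$ stay in $\cK$. Then
\[
|\dot p-\dot{\tilde p}|\le C(1+\ell_\cK(p))(|p-\tilde p|+h).
\]
So in the setting of (ii), Euler's method converges with order one.
\end{remark}

\begin{remark}
As in \cite{BR}, the set $C(p)$ may also involve equality constraints. Assume that they are consistent and that their normals have locally constant rank. Let $\tilde v(p)$ be the projection of $v(p)$ onto the affine subspace they define, and let $\Pi(p)$ be the orthogonal projector onto its direction space. Both are locally Lipschitz. The projection of $v$ onto $C$ equals the projection of $\tilde v$ onto
\[
\{x\mid\langle x-\tilde v\mid\Pi g_i\rangle\le f_i-\langle\tilde v\mid g_i\rangle,\ i=1,\dots,m\},
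\]
since the latter projection lies in the affine subspace. Thus Theorem \ref{thm:main} applies, with only the inequalities perturbed.
\end{remark}

A subset of a Banach space is \emph{prevalent} \cite{HSY} if its complement lies in a Borel set all of whose translates are null for one compactly supported probability measure. Prevalent sets are dense.

\begin{corollary}\label{cor:prev}
Assume (A), and let $\cD$ be contained in a closed ball $B\subset\R^d$. Let $\mathcal E$ be one of the spaces $\operatorname{Lip}(B;\R^m)$, $C^1(B;\R^m)$ or $C^{1,\alpha}(B;\R^m)$ with $0<\alpha<1$. The set of $\beta\in\mathcal E$ for which assertion (i) of Theorem \ref{thm:main} holds is a prevalent, dense $G_\delta$ set. In the polyhedral case, the set of $\beta$ for which the flow is, in addition, locally Lipschitz away from equilibria is prevalent.
\end{corollary}

\begin{proof}
Choose $s\in(1+\alpha,2)$, with $\alpha=0$ for the first two spaces. The series defining \eqref{eq:beta} converges in $\mathcal E$, uniformly in the coefficients. So its law has compact support. A fixed element of $\mathcal E$ can be added to the constraint functions without affecting (A). By Theorem \ref{thm:main}, every translate of the exceptional set is therefore null. It remains to check its Borel class.

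For $k\in\mathbb N$, let $\cK_k(\beta)$ be the compact set of $p\in\cD$ such that
\[
\operatorname{dist}(p,\partial\cD)\ge\frac1k,\qquad
\min_{\|x\|\le k}\max_{i\ge1}\,(\varphi_i(p,x)+\beta_i(p))\le-\frac1k.
\]
Each compact subset of $\cD_\beta$ lies in some $\cK_k(\beta)$. For $n,j\in\mathbb N$, let $\mathcal N_{knj}$ be the set of $\beta$ that admit two solutions in $\cK_k(\beta)$, defined between times $0$ and $T$ with $|T|\le k$, such that
\[
|p(T)-p'(T)|\ge n|p(0)-p'(0)|+1/j.
\]
The map $P(p,w)$ is continuous where Slater's condition holds. So $\mathcal N_{knj}$ is closed by the Arzel\`a--Ascoli theorem. The same compactness shows that uniqueness fails exactly on $\bigcup_{k,j}\bigcap_n\mathcal N_{knj}$, which is an $F_\sigma$ set.

Define closed sets $\mathcal N'_{knj}$ in the same way, requiring also $|F_\beta|\ge1/k$ along both solutions. The Borel set $\bigcup_k\bigcap_n\bigcup_j\mathcal N'_{knj}$ is exactly the set where \eqref{eq:lip} or its backward analogue fails for some $\cK$ and $T$.
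\end{proof}

Equilibria cannot simply be included in Theorem \ref{thm:main}(ii). Take $F(p,x)=(0,x_2,0)$ in Example \ref{ex:main}. For every small $\beta$, solutions leave the equilibria with $\delta=0$ and $p_1>0$ at an exponential rate of at least $3/p_1$. So the flow is not locally Lipschitz near the limit of these equilibria as $p_1\to0$. Two further constant perturbations remove this obstruction.

\begin{corollary}
In the polyhedral case, assume (A) and let $\beta$ be given by \eqref{eq:beta}. Let $a$ and $e$ be uniformly distributed on $[0,\varepsilon]^m$ and $[0,\varepsilon]^d$, with $a$, $e$ and $\beta$ independent. Almost surely, the equation $\dot p=e+F_{\beta+a}(p)$ has a locally Lipschitz flow on the whole of $\cD_{\beta+a}$.
\end{corollary}

\begin{proof}
By Remark \ref{rem:fubini}, the conclusions of Theorem \ref{thm:main} hold almost surely for this equation.

For each rational box $Q\subset\cD$ and each integer $M$, let $\chi_{Q,M}$ be the function of Section \ref{sec:poly} for the original data on $Q$. Let $\Sigma$ be the union of the sets
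\[
\{p\in Q\cap\cD_{\beta+a}\mid\chi_{Q,M}(p,\beta(p)+a)=0\}.
\]
By Proposition \ref{prop:chi}(c) and Fubini's theorem, $\Sigma$ is almost surely Lebesgue null. By Proposition \ref{prop:chi}(a), $P_{\beta+a}$ is Lipschitz near each point of $\cD_{\beta+a}\setminus\Sigma$.

By Proposition \ref{prop:X}(b), $F_{\beta+a}$ has a finite pointwise Lipschitz constant at every point. Its domain is thus a countable union of sets on which it is Lipschitz, so it maps null sets to null sets. Hence, almost surely, $-e\notin F_{\beta+a}(\Sigma)$. This means that $P_{\beta+a}$ is Lipschitz near every equilibrium. Step 3 of the proof of Theorem \ref{thm:main} now applies to all compact sets $\cK$.
\end{proof}

For states in an infinite-dimensional space, where Peano's theorem is not available, we obtain a result for each initial point.

\begin{theorem}\label{thm:banach}
Let $\cG$ be a Banach space. Suppose that the data, with $F:\cG\times\cH\to\cG$, are uniform on every bounded subset of $\cG$. Fix $p_0\in\cG$. Almost surely, if Slater's condition holds at $(p_0,W(0))$, then the problem
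\[
\dot p(t)=F\big(p(t),P(p(t),W(t))\big),\qquad p(0)=p_0,\qquad 0\le t\le1,
\]
has exactly one maximal solution along which Slater's condition holds.
\end{theorem}

\begin{proof}
For $M\in\mathbb N$, compose the data with the radial retraction $\pi$ onto $B(0,M)$, which is $2$-Lipschitz. Take $\Lambda=[0,M]^m$ and $b(t,p,w)=F(\pi p,X(p,w))$. Then (H) holds.

Apply Proposition \ref{prop:track} at $(0,p_0)$ and the Borel--Cantelli lemma. Almost surely, for each $M$ and all large $n$, the Euler polygon with step $2^{-n}$ is uniformly within $c2^{-n/2}$ of the next polygon and of every solution of \eqref{eq:ode} starting at $p_0$. So the polygons converge to a solution, and this solution is unique.

By \eqref{eq:slater}, for large $M$ it solves the original problem for small $t$. Conversely, a solution of the original problem on a compact interval solves \eqref{eq:ode} for all large $M$. This gives existence and uniqueness.
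\end{proof}

We finally show that Corollary \ref{cor:prev} is false for $\alpha=1$, and for every smoother class, even if all the data may be perturbed. A smooth system with nonunique solutions was given in \cite[Example 4.2]{MAC}. The point here is that nonuniqueness persists under perturbation.

\begin{theorem}\label{thm:sharp}
Suppose that $v,g_i,f_i$ are sufficiently close to the data of Example \ref{ex:main} in $C^{1,1}(B(0,1))$, and that $F$ is sufficiently close to the map of that example in $\operatorname{Lip}(B(0,1)\times B(0,2))$. Then \eqref{S} has two different solutions starting at one point, at which Slater's condition holds.
\end{theorem}

\begin{proof}
Write the constraints as $\langle x\mid n_\pm(p)\rangle\le c_\pm(p)$, with $|n_\pm|=1$. Let $x^\pm(p)$ be the projection of $v(p)$ onto the boundary line of the constraint $\pm$. Define
\begin{gather*}
S^\pm=\langle x^\mp-x^\pm\mid n_\mp\rangle,\qquad F^\pm(p)=F(p,x^\pm(p)),\\
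H^\pm=\nabla S^\pm\cdot F^\pm,\qquad \Theta=\det(n_+,n_-).
\end{gather*}
Thus $S^\pm$ is the slack of the other constraint at $x^\pm$. Near $p=0$, the point $v$ violates both constraints, and $\langle n_+\mid n_-\rangle>0$. Hence Slater's condition holds, and
\begin{equation}\label{eq:branch}
S^\pm(p)\ge0\quad\Longrightarrow\quad P(p)=x^\pm(p).
\end{equation}

For the unperturbed data, with $\delta=4p_2+p_1p_3$, we have
\[
x^\pm=\frac{1\pm\delta}{1+p_1^2}(1,\pm p_1),\qquad
S^\pm=\frac{2(\pm\delta-p_1^2)}{(1+p_1^2)^{3/2}},\qquad
\Theta=\frac{-2p_1}{1+p_1^2}.
\]
Consequently $F^\pm(0)=(1,0,0)$ and
\[
H^\pm=4p_1\pm2p_3+O(|p|^2).
\]
The map $(\Theta,S^+,H^+)$ vanishes at $0$ and has the invertible linear part $(-2p_1,\,8p_2,\,4p_1+2p_3)$.

Under the allowed perturbations, $S^\pm$ changes little in $C^{1,1}$, while $\Theta$, $F^\pm$ and $H^\pm$ change little in the Lipschitz norm. Fix a small $\eta>0$. Choose first a small ball $U$ centred at $0$, and then a neighbourhood of the data, so that:
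\begin{itemize}
\item $|F^\pm-(1,0,0)|\le\eta$ on $U$;
\item $H^\pm-(4p_1\pm2p_3)$ is $\eta$-Lipschitz on $U$;
\item $(\Theta,S^+,H^+)$ has a zero $\bar p\in\operatorname{int}U$.
\end{itemize}
The last property follows from Brouwer's theorem.

At $\bar p$ we have $n_+=n_-$, and $S^+=0$ gives $c_+=c_-$. Hence $x^+=x^-$, $S^-=0$ and $F^+=F^-$ at this point. In the identity
\[
S^++S^-=\langle x^+-x^-\mid n_+-n_-\rangle,
\]
both factors vanish at $\bar p$. So $\nabla S^-(\bar p)=-\nabla S^+(\bar p)$, and therefore $H^-(\bar p)=0$.

Let $p^\pm$ solve the Lipschitz equation $\dot p=F^\pm(p)$ with $p^\pm(0)=\bar p$. For small $t>0$,
\[
\frac{d}{dt}S^\pm(p^\pm(t))=H^\pm(p^\pm(t))\ge(4-c\eta)t>0.
\]
Thus $S^\pm(p^\pm(t))>0$, and by \eqref{eq:branch} both curves solve \eqref{S}.

They are different. Indeed, if $S^+$ and $S^-$ were both positive at one point, then \eqref{eq:branch} would give $x^+=x^-$ there, and hence $S^+=0$.
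\end{proof}

\section{Conclusion}

Constant rank conditions are used to make the projection onto a polyhedral moving set Lipschitz. We have shown that, for finite-dimensional states and almost every Lipschitz or $C^{1,\alpha}$ right-hand side with $\alpha<1$, the associated dynamics does not need them. Slater's condition then suffices for uniqueness through every point, and for a locally Lipschitz flow away from equilibria. Already in dimension three, the uniqueness statement fails for $C^{1,1}$ and smoother right-hand sides.

Two questions remain open. For nonlinear constraints we have proved uniqueness, but not Lipschitz continuity of the flow. For generic $C^\infty$ data, Theorem \ref{thm:sharp} rules out uniqueness through every point, but we do not know whether uniqueness holds through almost every point.

\section{Appendix}

\begin{lemma}\label{lem:convex}
There is a constant $c_m$ such that, for every convex $V:\R^m\to\R$, every $w\in\R^m$ and every $r>0$,
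\[
\diam\partial V(B(w,r))\le c_m\,r^{1-m}\,\Delta V(B(w,4r)).
\]
Here $\Delta V$ is the distributional Laplacian, which is a nonnegative measure.
\end{lemma}

\begin{proof}
Take $w=0$, and subtract an affine function so that $V\ge0=V(0)$. Let $A(\rho)$ be the mean of $V$ over the sphere of radius $\rho$. The function $A$ is convex and nondecreasing, with $A(0)=0$. By the divergence theorem and mollification,
\[
A'(\rho)=|S^{m-1}|^{-1}\rho^{1-m}\,\Delta V(B(0,\rho))\qquad\text{for almost every }\rho.
\]
For such a $\rho\in(3r,4r)$, convexity gives
\[
A(3r)\le3rA'(\rho)\le c\,r^{2-m}\,\Delta V(B(0,4r)).
\]
If $|y|\le2r$, then $V(y)$ is at most the mean of $V$ over $B(y,r)$. Since $V\ge0$, this mean is at most $3^mA(3r)$. Finally, if $|y|\le r$ and $0\ne\lambda\in\partial V(y)$, then
\[
r|\lambda|\le V(y+r\lambda/|\lambda|)-V(y)\le3^mA(3r).\qedhere
\]
\end{proof}

\end{document}
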